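# Sequencing Slices Is PSPACE-Complete for Three Threads

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-slice reordering, introduced by Farzan and Mathur, splits a concurrent run into $k+1$ subsequences and concatenates them without changing program order or reads-from. Applying such moves repeatedly gives a sound predictor that lies between trace equivalence and reads-from equivalence. Both of these equivalences can be recognized in linear time. For a fixed number of threads, both also admit polynomial-time algorithms for causal concurrency, which asks whether two given events can be flipped.

We show that the predictor between them is much harder. For every fixed $k\ge1$, over one fixed alphabet with three threads, recognition and causal concurrency for repeated $k$-slices are PSPACE-complete, with or without inverse moves. Shortest sequences of moves can be exponentially long. Moreover, there is a constant $k_0$ such that, for every $\varepsilon>0$, it is PSPACE-hard to distinguish three-thread runs of length $N$ that are connected by $k_0$-slices from those not connected even by $N^{1-\varepsilon}$-slices. For two threads and without inverse moves, causal concurrency is decidable in polynomial time, even when $k$ is part of the input.

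## 1 Introduction

A predictive analysis observes one run of a concurrent program and looks for a bug among the reorderings of that run. It may safely use any reordering that preserves the order within each thread and the source of each read. These reorderings form *reads-from equivalence* $\equiv_{\mathsf{rf}}$. To save resources, analyses usually work with a smaller relation, or *predictor*, such as Mazurkiewicz's trace equivalence $\equiv_{\mathcal M}$ [12].

Farzan and Mathur [5] proposed predictors based on *slices*. They write $\sigma\rightsquigarrow_k\rho$ (in slightly different notation) when $\sigma\equiv_{\mathsf{rf}}\rho$ and $\rho$ is the concatenation of $k+1$ disjoint subsequences of $\sigma$. For example, if two threads each write $x$ and then read their own value, a single slice exchanges the two write–read pairs. Trace equivalence cannot do this. For fixed $k$ and a fixed alphabet, the effect of one such move can be monitored in constant space against any regular specification.

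A predicted run can itself be used for prediction, so they also consider *sequences* of slices. They prove $\equiv_{\mathcal M}\subsetneq\;\rightsquigarrow_1^*\;\subsetneq\;\equiv_{\mathsf{rf}}$. They also show that causal concurrency modulo $\rightsquigarrow_1^*$ needs linear space in one pass, and a quadratic time–space product in several passes [5, Theorems 3.3, 3.4 and 4.1]. The linear space bound also holds for $\equiv_{\mathsf{rf}}$ [4], where the problem is nevertheless polynomial for a fixed number of threads. This leaves a basic question unasked:

> *When the threads and memory locations are fixed, can one decide efficiently what a sequence of slices can achieve?*

We show that one cannot, unless $\mathrm P=\mathrm{PSPACE}$. Let $\approx_k$ be the equivalence generated by $\rightsquigarrow_k$. For three threads, a sufficiently large fixed alphabet and fixed $k$, the picture is as follows. The third row is new, and the others are discussed in [4, 5].

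| Predictor | Recognition | Causal concurrency |
|---|---|---|
| $\equiv_{\mathcal M}$ | linear time | constant space |
| $\rightsquigarrow_k$ | linear time | constant space |
| $\rightsquigarrow_k^*$ and $\approx_k$ | **PSPACE-complete** | **PSPACE-complete** |
| $\equiv_{\mathsf{rf}}$ | linear time | polynomial time |

We prove three results.

1. **Three threads are hard at every level** (Theorem 4.1). The alphabet does not depend on $k$, and the case $k=1$ is the relation studied in [5]. Two runs of length $N$ may be connected and yet $2^{\Omega(N/k)}$ moves apart. For trace-equivalent runs, $N^2$ moves always suffice.
2. **Much larger moves do not help** (Theorem 5.1). Hardness persists across a gap between a constant number of slices per move and $N^{1-\varepsilon}$ slices per move. With $N-1$ slices, a single move gives all of $\equiv_{\mathsf{rf}}$.
3. **Two threads are easy for causal concurrency** (Theorem 6.1). Modulo $\rightsquigarrow_k^*$, a greedy algorithm solves the problem in polynomial time.

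The difficulty in the lower bound is that a slice can move arbitrarily many events arbitrarily far, while a reduction can choose only the run. We use one thread as a *clock* that repeatedly meets two *workers*, and we store data in the positions at which the workers wait. The workers must advance between meetings. This forces a move to spend slices on every meeting that it changes, and so makes moves local. One worker then stores a word, and the other verifies each changed letter before a neighbouring letter may change.

**Organization.** Section 2 fixes notation and gives two facts about slices. Section 3 encodes a class of constraint systems in three-thread runs. Sections 4 and 5 use this encoding to prove the lower bounds, and Section 6 treats two threads. We discuss related work in Section 7 and conclude in Section 8. Two proofs appear in the appendix.

## 2 Preliminaries

### 2.1 Runs and reorderings

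**Runs.** A run is a finite sequence of events labelled $\langle T,\mathtt w(x)\rangle$ or $\langle T,\mathtt r(x)\rangle$, where $T$ is a thread and $x$ is a location. The *alphabet* is the set of available labels. The *source* of a read is the latest earlier write to its location, if there is one. Events of different threads *conflict* if they access the same location and at least one is a write.

Suppose two runs have the same projection on every thread. We identify their events by thread and rank. The runs are related by $\equiv_{\mathsf{rf}}$ if every read has the same source in both. They are related by $\equiv_{\mathcal M}$ if every conflicting pair has the same order in both. The second condition implies the first.

**Definition 2.1 (Slices [5]).** We write $\sigma\rightsquigarrow_k\rho$ if $\sigma\equiv_{\mathsf{rf}}\rho$ and $\rho=\sigma_1\cdots\sigma_{k+1}$ for disjoint, possibly empty subsequences $\sigma_j$ of $\sigma$. The reflexive transitive closure of this relation is $\rightsquigarrow_k^*$, and the equivalence it generates is $\approx_k$.

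A *descent* of $\rho$ relative to $\sigma$ is a pair of consecutive events of $\rho$ that have the opposite order in $\sigma$. If $\sigma\equiv_{\mathsf{rf}}\rho$, then $\sigma\rightsquigarrow_k\rho$ exactly when there are at most $k$ descents (cf. [5, Section 5.4]). Exchanging two adjacent factors is therefore a $1$-slice whenever it preserves $\equiv_{\mathsf{rf}}$. In particular, $\equiv_{\mathcal M}\subseteq\;\rightsquigarrow_1^*$.

**Decision problems.** For a relation $R$ on runs, *recognition* asks whether a given pair $(\sigma,\rho)$ is in $R$. *Causal concurrency* is given a run $\sigma$ and events $e$ before $f$. It asks whether $f$ precedes $e$ in some $\rho$ with $(\sigma,\rho)\in R$.

### 2.2 Two facts about slices

The first fact limits a move, and the second constructs moves. For an event $e$ outside thread $T$, let $\mathrm{pos}^T_\sigma(e)$ be the number of events of $T$ that precede $e$ in $\sigma$.

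**Lemma 2.2 (Clamping).** *Let $\sigma\rightsquigarrow_k\rho$ and let $T$ be a thread. There is a set $Y$ of at most $k$ numbers such that $\mathrm{pos}^T_\rho(e)\in Y$ whenever $\mathrm{pos}^T_\rho(e)\ne\mathrm{pos}^T_\sigma(e)$.*

*Proof.* Let $y_j$ be the number of events of $T$ in $\sigma_1\cdots\sigma_j$. Since program order is preserved, these are the first $y_j$ events of $T$. If $e$ lies in $\sigma_j$, then $\mathrm{pos}^T_\rho(e)$ is the point of $[y_{j-1},y_j]$ nearest to $\mathrm{pos}^T_\sigma(e)$. As $y_0=0$ and $y_{k+1}$ is the length of $T$, we can take $Y=\{y_1,\dots,y_k\}$. ∎

**Lemma 2.3 (Cutting).** *Let $\sigma\equiv_{\mathsf{rf}}\rho=\rho_1\cdots\rho_{k+1}$. If conflicting events in the same factor $\rho_j$ are always ordered as in $\sigma$, then $\sigma\rightsquigarrow_k^*\rho$.*

*Proof.* Let $\sigma_j$ be the subsequence of $\sigma$ on the events of $\rho_j$. Then $\sigma_1\cdots\sigma_{k+1}\equiv_{\mathcal M}\rho$. Hence $\sigma\rightsquigarrow_k\sigma_1\cdots\sigma_{k+1}\rightsquigarrow_1^*\rho$. ∎

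### 2.3 Reconfiguring words

A *path system* over a finite set $D$ is a list of relations $E_1,\dots,E_{n-1}\subseteq D^2$, with $n\ge2$. A *solution* is a word $a_1\cdots a_n$ with $(a_i,a_{i+1})\in E_i$ for all $i$. A *step* changes one letter of a solution and yields a solution. We use the following theorem.

**Theorem 2.4 (Wrochna [15, Theorem 3]).** *There are a fixed finite set $D_0$ and a fixed relation $E\subseteq D_0^2$ such that, with all $E_i=E$, it is PSPACE-complete to decide whether two given solutions are connected by steps.*

We need a version in which the last letter signals success. Fix a letter $\top\in D$. An *instance* is a path system in which $\top^n$ is the only solution ending in $\top$, together with a solution $\mathbf s$ that avoids $\top$. Its *distance* is the least number of steps from $\mathbf s$ to $\top^n$, possibly infinite.

**Lemma 2.5 (Hard instances).** *There is a fixed set $D$ such that:*

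*(a) it is PSPACE-hard to decide whether an instance over $D$ has finite distance;*

*(b) for every $m\ge1$, some instance over $D$ with $n=2m$ has finite distance at least $2^{m-1}$.*

The proof is in Appendix A. We fix this $D$ from now on.

## 3 Encoding Ladders in Three Threads

In this section we define a constraint system whose solutions describe the runs in a single reads-from class.

**Definition 3.1 (Ladder).** A *ladder* has *gates* $1,\dots,G$ and two *rails*. Each rail $i\in\{1,2\}$ has:

- a finite, linearly ordered set of *cells*, divided into consecutive nonempty *levels* $0,\dots,m_i$, with $m_i\ge1$;
- a partition of the gates into intervals, called *zones*.

Zones of rail 1 have at most two gates. Each gate $g$ has a set $F_g$ of *forbidden* pairs, each consisting of a cell of rail 1 and a cell of rail 2.

A *configuration* chooses a cell $v^i_g$ for every rail $i$ and gate $g$, subject to two conditions:

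- **(C1)** $(v^1_g,v^2_g)\notin F_g$.
- **(C2)** If $g$ and $g+1$ lie in the same zone of rail $i$, then $v^i_g\le v^i_{g+1}$, and the levels of these cells differ by at most one.

### 3.1 The three threads

Fix a ladder and an integer $k\ge1$, which we call the *width*. We define a clock $T_0$ and workers $T_1,T_2$.

**Locations.** Rail $i$ has *signals* $\mathit{in}^i$ and $\mathit{out}^i$, a location $\ell^i$, locations $c^i_1,\dots,c^i_{m_i}$, and a set $X^i$ of four further locations. We write the latter as $x^i_{g,j}$, taking both subscripts modulo 2. The workers share one location $u_q$ for each cell $q$ of rail 2.

For a set $U$ of locations, $\mathtt w(U)$ writes its elements in a fixed order, and $\mathtt r(U)$ reads them. Put $\mathrm{gap}(x)=\mathtt r(x)\,\mathtt w(x)$.

**Workers.** For a gate $g$ and a cell $p$ of rail $i$, define

$$\mathrm{port}^i(g,p)=\mathtt w(\ell^i)\;\mathtt w(U)\;\mathrm{gap}(x^i_{g,1})\cdots\mathrm{gap}(x^i_{g,k})\;\mathtt r(U).$$

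Here $U=\{u_q:(p,q)\in F_g\}$ if $i=1$, and $U=\{u_p\}$ if $i=2$.

The *body* of a zone lists the ports for all its gates and all cells, ordered first by cell and then by gate. For each $t\ge1$, it also contains the *separator* $\mathtt w(c^i_t)$, just before the first port of level $t$.

Worker $T_i$ starts with $\mathtt w(X^i)$. For each zone in order, it then executes $\mathtt w(\mathit{in}^i)$, the body, and $\mathtt r(\mathit{out}^i)$. It ends with $\mathtt r(X^i)$.

**Clock.** For $g=1,\dots,G$, thread $T_0$ executes

$$\mathrm{pre}^2_g\;\mathrm{pre}^1_g\;\mathrm{meet}_g\;\mathrm{post}^1_g\;\mathrm{post}^2_g,$$

where

$$
\begin{aligned}
\mathrm{meet}_g&=\mathtt w(\ell^1)\,\mathtt w(\ell^2)\;\mathrm{tick}_{g,1}\cdots\mathrm{tick}_{g,k}\;\mathtt r(\ell^1)\,\mathtt r(\ell^2),\\
\mathrm{tick}_{g,j}&=\mathtt w(x^1_{g,j})\,\mathtt w(x^2_{g,j})\,\mathtt r(x^1_{g,j})\,\mathtt r(x^2_{g,j}),\\
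\mathrm{pre}^i_g&=\begin{cases}\mathtt r(\mathit{in}^i)\,\mathtt w(c^i_1)\cdots\mathtt w(c^i_{m_i})&\text{if $g$ begins a zone of rail $i$},\\ \mathrm{gap}(c^i_{m_i})\cdots\mathrm{gap}(c^i_1)&\text{otherwise},\end{cases}\\
\mathrm{post}^i_g&=\begin{cases}\mathtt r(c^i_1)\cdots\mathtt r(c^i_{m_i})\,\mathtt w(\mathit{out}^i)&\text{if $g$ ends a zone of rail $i$},\\ \text{empty}&\text{otherwise}.\end{cases}
\end{aligned}
$$

**Legal runs.** An interleaving of the three threads is *legal* if the $j$th read of each signal reads from its $j$th write, and every other read reads from the preceding write to its location in its own thread. In the second case we say that the thread *holds* the location from that write until the read.

Equivalently, the accesses to each signal alternate between writes and reads, starting with a write, and no thread writes a location that another thread holds. The legal runs form one reads-from class. Their alphabet depends only on the cells and levels. When these are fixed, their length is $\Theta(kG)$.

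Let $f^i$ be the last separator of $T_i$, and let $e^i$ be the clock's last write to $\ell^i$.

### 3.2 From runs to configurations

**Lemma 3.2 (Decoding).** *Every legal run determines a configuration, with the following properties.*

*(a) If $\sigma$ is legal and $\sigma\rightsquigarrow_K\rho$, then on each rail their configurations differ at no more than $K/k$ gates.*

*(b) If $f^i$ precedes $e^i$, then $v^i_G$ is on the top level.*

*Proof.* Consider the moment just before the third event of $\mathrm{tick}_{g,j}$. The signals ensure that $T_i$ is between the events $\mathtt w(\mathit{in}^i)$ and $\mathtt r(\mathit{out}^i)$ of the zone containing $g$. The clock holds $x^i_{g,j}$, so $T_i$ does not. Hence $T_i$ is in the middle of a gap on this location, in some $\mathrm{port}^i(g',p)$ of the zone with $g'\equiv g\pmod 2$.

The clock holds $\ell^i$ throughout the ticks of $\mathrm{meet}_g$, so this port is the same for all $j$. Set $v^i_g=p$. On rail 1 we have $g'=g$, because its zones have at most two gates. Both workers hold the sets $U$ of their ports, so these sets are disjoint. This is (C1).

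Suppose $g$ and $g+1$ share a zone of rail $i$. Program order gives $v^i_g\le v^i_{g+1}$. Between the two meetings, the clock holds $c^i_t$ except in the middle of its one gap on that location. The separators occur in increasing order of $t$ and the gaps in decreasing order. Hence the worker passes at most one separator, which proves (C2).

For (a), note that consecutive ticks use different locations of $X^i$, also across meetings. The $kG$ positions of $T_i$ at the third events of the ticks are therefore pairwise distinct. If $v^i_g$ differs between $\sigma$ and $\rho$, then all $k$ positions for gate $g$ differ. Lemma 2.2 now gives the bound.

For (b), if $f^i$ precedes $e^i$, then $T_i$ has passed its last separator before the last meeting. ∎

### 3.3 From configurations to runs

Let $C$ be a configuration. By (C2), its *chosen ports* $\mathrm{port}^i(g,v^i_g)$ occur in $T_i$ in increasing order of $g$. Factor the code of $T_i$ as

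$$\prod_{g=1}^G A^i_g\;\mathrm{port}^i(g,v^i_g)\;B^i_g.$$

Here $B^i_g$ is empty unless $g$ ends a zone. If it does, $B^i_g$ extends through that zone's $\mathtt r(\mathit{out}^i)$, and to the end of the code when $g=G$. We form three kinds of blocks.

- $\mathrm{Pre}^i_g$ is $A^i_g\,\mathrm{pre}^i_g$, with one exception. If $g$ does not begin a zone and $A^i_g$ contains a separator $\mathtt w(c^i_t)$, then all of $A^i_g$ is placed in the middle of $\mathrm{gap}(c^i_t)$ in $\mathrm{pre}^i_g$. This separator is unique by (C2).
- $\mathrm{Post}^i_g$ is $\mathrm{post}^i_g\,B^i_g$.
- To form $\mathrm{Meet}_g$, split the chosen port of $T_i$ at the middles of its gaps into pieces $o^i_0,\dots,o^i_k$. Place $o^1_0o^2_0$ before $\mathrm{meet}_g$ and $o^1_ko^2_k$ after it. For $0<j<k$, place $o^1_jo^2_j$ between ticks $j$ and $j+1$.

The *canonical run* of $C$ is

$$\sigma_C=\prod_{g=1}^G \mathrm{Pre}^2_g\;\mathrm{Pre}^1_g\;\mathrm{Meet}_g\;\mathrm{Post}^1_g\;\mathrm{Post}^2_g.\tag{1}$$

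**Lemma 3.3 (Canonical runs).** *The run $\sigma_C$ is legal and has configuration $C$. In it, $f^i$ precedes $e^i$ if and only if $v^i_G$ is on the top level.*

*Proof.* The signals alternate by construction. During each tick, both workers wait in the matching gaps. No port starts during $\mathrm{meet}_g$. These facts handle the signals, $X^i$ and $\ell^i$.

Unchosen ports run without interruption and outside the blocks $\mathrm{Meet}_g$. The two chosen ports at a gate have disjoint sets $U$, by (C1). This handles the locations $u_q$.

Each separator lies in a gap on its own location, or before the clock enters the zone, or after the clock leaves it. In each case the clock does not hold that location. So the run is legal. The other claims follow from the placement of the chosen ports. ∎

Call a change from one configuration to another *elementary* if it alters one entry $v^i_g$, and the other rail is constant on each of its zones. The reverse of an elementary change is elementary.

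**Lemma 3.4 (Elementary changes).** *Suppose rail 2 has a single zone. If $C'$ arises from $C$ by an elementary change, then $\sigma_C\rightsquigarrow_k^*\sigma_{C'}$.*

The proof, in Appendix B, places one cut in each of the $k$ gaps of the new port.

## 4 Hardness of Sequencing Slices

We now prove the main result.

**Theorem 4.1 (Three threads).** *There is a finite alphabet $\Sigma$ with three threads such that the following hold for every fixed $k\ge1$.*

*(a) Recognition and causal concurrency over $\Sigma$ are PSPACE-complete, both for $\rightsquigarrow_k^*$ and for $\approx_k$. So is deciding whether a run is related to some run in $\Sigma^*\beta\,\Sigma^*\alpha\,\Sigma^*$, for two fixed labels $\alpha,\beta$.*

*(b) For every $m\ge1$ there are runs $\sigma\rightsquigarrow_k^*\rho$ of length $O(km)$ such that every sequence of $k$-slices and inverse $k$-slices from $\sigma$ to $\rho$ has at least $2^{m-1}$ moves.*

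**Overview.** Rail 1 stores a word. A letter can change only when the nearby entries of rail 2 are at one end of their range, and neighbouring letters use opposite ends. Between a change of one letter and a change of its neighbour, rail 2 must therefore cross the whole range. On the way it meets one test for every forbidden pair of letters. Lemma 3.2 prevents it from jumping over a test.

### 4.1 The ladder of an instance

Take an instance with $n$ letters, and put $M=2|D|^2+12$. The ladder has $2n$ gates, and position $i$ owns gates $2i-1$ and $2i$. We write $y_g$ for the entries of rail 1 and $z_g$ for those of rail 2.

On rail 1, the two gates of each position form a zone. The cells are the letters of $D$, with a *blank* cell between every two consecutive letters. Each cell is a level of its own.

Rail 2 has one zone and levels $0,\dots,M+1$. Each level has two cells, *low* and *high*, in that order. Give each pair $(b,b')\in D^2$ its own odd level $t_{bb'}\in[7,M-7]$. Let $\mathrm{home}(i)$ be $0$ if $n-i$ is even, and $M$ otherwise.

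The following pairs are forbidden.

- **(F1)** At both gates of position $i$: a blank together with a cell outside level $\mathrm{home}(i)$.
- **(F2)** For each $(b,b')\notin E_i$: at gate $2i$, the letter $b$ together with the low cell of level $t_{bb'}$; and at gate $2i+1$, the letter $b'$ together with the high cell of that level.
- **(F3)** At gate $2n$: any cell other than $\top$ together with a cell of level $M+1$.

For a word $\mathbf a$ and an even $t\le M$, let $[\mathbf a,t]$ be the configuration in which $y_{2i-1}=y_{2i}=a_i$ and every $z_g$ is the low cell of level $t$. Put $C_{\rm start}=[\mathbf s,0]$. Obtain $C_{\rm end}$ from $[\top^n,M]$ by raising $z_{2n}$ to the low cell of level $M+1$.

### 4.2 Correctness of the ladder

**Lemma 4.2 (Completeness).** *If the instance has finite distance, then elementary changes lead from $C_{\rm start}$ to $C_{\rm end}$.*

*Proof.* We first connect $[\mathbf a,t]$ to $[\mathbf a,t+2]$, for a solution $\mathbf a$ and an even $t<M$. On level $t+1$, the low cell is allowed at every odd gate, and the high cell at every even gate. Moreover, any two consecutive gates $g,g+1$ have allowed cells $z_g\le z_{g+1}$ on this level:

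- For odd $g$, take low and high.
- For $g=2i$, at most one of the two restrictions in (F2) applies, since $(a_i,a_{i+1})\in E_i$. Take both low or both high.

Begin by raising $z_{2n}$ to an allowed cell of level $t+1$. Now suppose that gate $g+1$ is on level $t+1$, all earlier gates are on level $t$, and all later gates are on level $t+2$. Adjust $z_{g+1}$ within its level and raise $z_g$, so that they form the pair found above. Then raise $z_{g+1}$ to the low cell of level $t+2$. Do this for $g=2n-1,\dots,1$, and finally raise $z_1$ to the low cell of level $t+2$. We have reached $[\mathbf a,t+2]$.

To simulate a step at position $i$, move to $[\mathbf a,\mathrm{home}(i)]$. There, every cell of rail 1 is allowed at the gates of $i$. Their two entries can reach any letter through changes of the form

$$(p,p)\leftrightarrow(p,p+1)\leftrightarrow(p+1,p+1).$$

After simulating all steps, move to $[\top^n,M]$ and raise $z_{2n}$. ∎

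**Lemma 4.3 (Soundness).** *Let $C_{\rm start}=C_0,C_1,\dots,C_L$ be configurations such that consecutive ones differ in at most one entry on each rail. If $z_{2n}$ is on level $M+1$ in $C_L$, then the instance has distance at most $L$.*

*Proof.* Let $\lambda_g$ be the level of $z_g$. By (C2), $\lambda_{g+1}-\lambda_g\in\{0,1\}$. At least one of these two levels stays fixed from one time to the next. Hence

$$\lambda_g+\lambda_{g+1}\text{ changes by at most one at a time.}\tag{2}$$

Call position $i$ *open* if one of its two entries on rail 1 is blank. Otherwise (C2) forces the entries to be the same letter, which we say $i$ *displays*. If $i$ is not open at either of two consecutive times, it displays the same letter at both, since one of its entries is unchanged.

Call $i$ *sealed* if $\lambda_{2i}$ is within 3 of $M-\mathrm{home}(i)$. If $i$ is open, then one of its gates is on level $\mathrm{home}(i)$, by (F1). Gates $2i-2$, $2i$ and $2i+2$ are at most three gates away from that gate. Therefore

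$$\text{an open position is not sealed, and its neighbours are sealed.}\tag{3}$$

Let $a_i(\theta)$ be the letter that $i$ displayed at the last time, up to and including $\theta$, at which it was sealed. If there is no such time, let $a_i(\theta)=s_i$. We claim that each word $\mathbf a(\theta)$ is a solution, and that consecutive words differ in at most one letter.

Suppose $a_i(\theta)\ne a_i(\theta-1)$. Then $i$ is sealed at $\theta$. It has also been open since it was previously sealed, or since time 0 if it never was. Let $\theta_0<\theta$ be the last time at which $i$ was open. Then $i$ is not sealed during $[\theta_0,\theta)$, and it displays $a_i(\theta)$ during $(\theta_0,\theta]$. In particular, $z_{2i}$ changes between $\theta-1$ and $\theta$. So $i$ is the only position at which $\mathbf a(\theta-1)$ and $\mathbf a(\theta)$ differ.

Let $j$ be a neighbour of $i$. By (3), $j$ is sealed at $\theta_0$. Again by (3), $j$ is not open during $[\theta_0,\theta)$, because $i$ is not sealed then. Thus $j$ displays one letter throughout this interval, namely $a_j(\theta_0)=a_j(\theta-1)=a_j(\theta)$.

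Put $h=\min(i,j)$ and $(b,b')=(a_h(\theta),a_{h+1}(\theta))$. At time $\theta_0$, the levels $\lambda_{2h}$ and $\lambda_{2h+1}$ are within 2 of $\mathrm{home}(i)$. At time $\theta$ they are within 5 of $M-\mathrm{home}(i)$. By (2), their sum equals $2t_{bb'}$ at some time strictly in between. At that time both levels equal $t_{bb'}$, and positions $h,h+1$ display $b,b'$.

If $(b,b')\notin E_h$, then (F2) forces $z_{2h}$ to be high and $z_{2h+1}$ to be low. This contradicts (C2). Hence $(b,b')\in E_h$, and the claim follows by induction on $\theta$.

At time $L$, position $n$ is sealed, and it displays $\top$ by (F3). So $\mathbf a(L)$ is a solution ending in $\top$, and must be $\top^n$. ∎

### 4.3 Putting it together

*Proof of Theorem 4.1.* A nondeterministic algorithm can store one run and repeatedly guess and check a move. By Savitch's theorem, all the problems are in PSPACE.

For the lower bounds, encode the ladder of Section 4.1 with width $k$. Its cells and levels depend only on $D$, so the alphabet is fixed. Put $\sigma=\sigma_{C_{\rm start}}$ and $\rho=\sigma_{C_{\rm end}}$. These runs have length $O(kn)$ and can be computed in polynomial time. By Lemma 3.3, $e^2$ precedes $f^2$ in $\sigma$ and follows it in $\rho$.

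If the instance has finite distance, Lemmas 4.2 and 3.4 give $\sigma\rightsquigarrow_k^*\rho$. Conversely, suppose that $L$ moves, each a $k$-slice or its inverse, lead from $\sigma$ to a run in which $f^2$ precedes $e^2$. By Lemma 3.2, the configurations of these runs satisfy the hypotheses of Lemma 4.3. So the distance is at most $L$.

Lemma 2.5 now gives (b) and the hardness of recognition and causal concurrency. Finally, $f^2$ is the only event with its label $\beta$, and $e^2$ is the last event with its label $\alpha$. A legal run therefore lies in $\Sigma^*\beta\,\Sigma^*\alpha\,\Sigma^*$ exactly when $f^2$ precedes $e^2$. ∎

Three threads with $N$ events have at most $3^N$ interleavings. For fixed $k$, the bound in (b) is thus optimal up to the constant in the exponent.

The construction also shows that sequencing cannot replace even one additional slice per move. This extends the separation $\approx_1\subsetneq\;\equiv_{\mathsf{rf}}$ of [5, Theorem 3.3].

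**Corollary 4.4 (Strict hierarchy).** *For every $k\ge1$ there are runs $\sigma\rightsquigarrow_{k+1}\rho$ over $\Sigma$ with $\sigma\not\approx_k\rho$.*

*Proof.* Encode an instance of finite distance with width $k+1$. Some $(k+1)$-slice on the way from $\sigma_{C_{\rm start}}$ to $\sigma_{C_{\rm end}}$ changes the configuration. By Lemma 3.2(a), no $k$-slice or inverse $k$-slice does. ∎

## 5 Hardness with Many Slices per Move

The preceding reduction matches the width of the ports to the number of slices. One might hope to avoid it by allowing somewhat larger moves. We show that hardness persists until the number of slices is almost linear.

**Theorem 5.1 (Gap hardness).** *There are a constant $k_0$ and a finite three-thread alphabet such that the following is PSPACE-hard for every $\varepsilon\in(0,1)$. Given runs $\sigma\equiv_{\mathsf{rf}}\rho$ of length $N$, and events $e,f$ with $e$ first in $\sigma$ and $f$ first in $\rho$, distinguish between these cases:*

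- *$\sigma\rightsquigarrow_{k_0}^*\rho$;*
- *$e$ precedes $f$ in every run $\tau$ with $\tau\approx_{\lfloor N^{1-\varepsilon}\rfloor}\sigma$.*

**Stretching an instance.** Given an instance and an integer $K\ge1$, put $J=2K+1$. Replace letter $i$ by a chain of $J$ letters $S_{i,1},\dots,S_{i,J}$, each a nonempty subset of $D$. The constraints are

$$S_{i,1}\supseteq S_{i,2}\supseteq\dots\supseteq S_{i,J},\qquad S_{i,J}\times S_{i+1,1}\subseteq E_i.$$

This is again a path system. An original solution $\mathbf a$ gives a stretched solution $\hat{\mathbf a}$ with $S_{i,j}=\{a_i\}$. A *selection* from a stretched solution is a word $\mathbf a$ with $a_i\in S_{i,J}$ for all $i$. Every selection is an original solution.

**Lemma 5.2 (Stretching).** *(a) If $\mathbf a$ and $\mathbf a'$ are connected by steps, then so are $\hat{\mathbf a}$ and $\hat{\mathbf a}'$.*

*(b) If stretched solutions $S,S'$ differ in at most $2K$ letters, then every selection from $S$ is connected by steps to every selection from $S'$.*

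*Proof.* For (a), consider a step at position $i$. Enlarge the sets of chain $i$ to $\{a_i,a'_i\}$ from left to right. Then shrink them to $\{a'_i\}$ from right to left.

For (b), each chain contains an unchanged letter, so $S'_{i,J}\subseteq S_{i,1}$ for all $i$. Selections $\mathbf a$ from $S$ and $\mathbf a'$ from $S'$ therefore satisfy $(a_i,a'_{i+1})\in E_i$. We can replace the letters of $\mathbf a$ by those of $\mathbf a'$ from right to left. ∎

*Proof of Theorem 5.1.* Number the stretched letters $1,\dots,r$, where $r=nJ$. Build a ladder with gates $1,\dots,r-1$. Letter $j$ gets the zone $\{j-1,j\}\cap[1,r-1]$, on rail 1 if $j$ is odd and on rail 2 otherwise.

On both rails, the cells are the nonempty subsets of $D$, with $\{\top\}$ last and with blanks between consecutive subsets. Each cell is a level. Every gate forbids all pairs containing a blank, so (C2) makes the entries of each zone equal. Gate $j$ also forbids the pairs that violate the constraint between letters $j$ and $j+1$. The configurations are now exactly the stretched solutions.

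Encode this ladder with width 1. Let $\sigma$ and $\rho$ be the canonical runs of the stretched versions of $\mathbf s$ and $\top^n$. Put $(e,f)=(e^i,f^i)$, where $i$ is the rail of letter $r$. By Lemma 3.3, these events are ordered as required.

Changing one stretched letter affects only the factors of (1) for at most two consecutive gates. All zones have at most two gates, so the total length of these factors is bounded by a constant $k_0$ depending only on $D$. Such a change creates at most $k_0$ descents. If the instance has finite distance, Lemma 5.2(a) therefore gives $\sigma\rightsquigarrow_{k_0}^*\rho$.

Conversely, suppose $\tau\approx_K\sigma$ and $f$ precedes $e$ in $\tau$. By Lemma 3.2, each move changes at most $2K$ stretched letters, and the last letter in the configuration of $\tau$ is $\{\top\}$. By Lemma 5.2(b), $\mathbf s$ is connected to a solution ending in $\top$. So the distance is finite.

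Finally, take $K=n^{\lceil2/\varepsilon\rceil}$. Since $N=O(nK)$, the reduction is polynomial, and $K\ge N^{1-\varepsilon}$ for all sufficiently large $n$. The finitely many shorter instances can be solved directly. ∎

The least $k$ with $\sigma\rightsquigarrow_k\rho$ can be computed in linear time [5, Section 5.4]. Applying Theorem 5.1 with $\varepsilon/2$ gives a sharp contrast for sequences.

**Corollary 5.3 (Inapproximability).** *Let $\varepsilon\in(0,1)$. For runs $\sigma\equiv_{\mathsf{rf}}\rho$ of length $N$ over a fixed three-thread alphabet, it is PSPACE-hard to approximate the least $k\ge1$ with $\sigma\rightsquigarrow_k^*\rho$ within a factor $N^{1-\varepsilon}$.*

## 6 Causal Concurrency for Two Threads

With two threads, advancing one thread relative to the other never makes a later advance harder. Causal concurrency can then be decided without backtracking.

**Theorem 6.1 (Two threads).** *Given $k\ge1$ and a run $\sigma$ of length $N$ on threads $T_1,T_2$, one can compute in polynomial time a run $\tau$ with the following properties.*

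*(a) At most $N^2$ successive $k$-slices lead from $\sigma$ to $\tau$.*

*(b) If $\sigma\rightsquigarrow_k^*\rho$, then every event of $T_2$ that precedes an event of $T_1$ in $\rho$ also precedes it in $\tau$.*

*Consequently, causal concurrency modulo $\rightsquigarrow_k^*$ is in P for two threads, even when $k$ is part of the input.*

An interleaving $\sigma$ of two threads is determined by the nondecreasing function $h_\sigma=\mathrm{pos}^{T_2}_\sigma$ on the events of $T_1$. Write $\sigma\le\tau$ if $h_\sigma\le h_\tau$ pointwise. Let $\tau\vee\rho$ be the interleaving with function $\max(h_\tau,h_\rho)$.

**Lemma 6.2 (Monotonicity).** *If $\sigma\rightsquigarrow_k\rho$, $\sigma\equiv_{\mathsf{rf}}\tau$ and $\sigma\le\tau$, then $\tau\rightsquigarrow_k\tau\vee\rho$.*

*Proof.* We first check that $\tau\vee\rho\equiv_{\mathsf{rf}}\tau$. A pair ordered alike in $\tau$ and $\rho$ keeps its order in $\tau\vee\rho$. So every read still follows its source, and a read without a source still precedes all writes to its location.

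Let $r$ have source $w$, and let $w'$ be another write to the same location. The only remaining case is that one run has the order $w',w,r$ and the other has $w,r,w'$. Then $w$ and $r$ belong to one thread, and $w'$ to the other. The run $\tau\vee\rho$ uses whichever of these two orders puts $T_2$ first. So $w'$ does not intervene.

Now consider a descent of $\tau\vee\rho$ relative to $\tau$. It consists of an event $f$ of $T_2$, followed by an event $e$ of $T_1$ with $h_\rho(e)>h_\tau(e)\ge h_\sigma(e)$. The rank of $f$ in $T_2$ is $h_\rho(e)$. By Lemma 2.2 there are at most $k$ such ranks, and hence at most $k$ descents. ∎

*Proof of Theorem 6.1.* Start with $\tau=\sigma$. While there is a run $\rho\not\le\tau$ with $\tau\rightsquigarrow_k\rho$, replace $\tau$ by $\tau\vee\rho$. Each replacement is a $k$-slice, by Lemma 6.2, and increases $\sum_e h_\tau(e)$. This proves (a).

Let $\tau$ be the final run. Suppose $\sigma'\le\tau$ is reachable from $\sigma$, and $\sigma'\rightsquigarrow_k\rho$. Then $\tau\rightsquigarrow_k\tau\vee\rho$, so the stopping condition gives $\rho\le\tau$. Induction on the number of moves proves (b).

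To test the loop condition, we use a frontier graph, as in [6] and [5, Section 8]. A node consists of a prefix of each thread and the last event appended. An edge appends the next event of one thread, subject to two rules:

- A read may be appended only if its source, if any, is present.
- A write to $x$ may be appended only if every absent read of $x$ has a source that is also absent.

Paths from the empty node to a full node spell exactly the runs equivalent to $\tau$ under $\equiv_{\mathsf{rf}}$. Give an edge weight 1 if it creates a descent relative to $\tau$, and weight 0 otherwise.

For each $e$ in $T_1$ that precedes some $f$ in $T_2$ in $\tau$, and for each such $f$, delete the nodes containing $e$ but not $f$. Then look for a complete path of weight at most $k$. Each of these graphs has $O(N^2)$ nodes, so the algorithm is polynomial.

Events of the same thread can never be flipped. For events of different threads, name the threads so that $e$ belongs to $T_1$, and inspect $\tau$. ∎

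## 7 Related Work

The closest work is that of Farzan and Mathur [5]. They define slices and their sequential composition, characterize one move by descents, and prove the streaming lower bounds recalled in Section 1. Their earlier paper [4] introduces grain equivalences and proves the linear space bound for reads-from equivalence. The use of write–read pairs as critical sections, including overlapping ones that constrain two threads, comes from these papers. We know of no earlier hardness result for recognizing repeated slices, and no superpolynomial lower bound on the number of moves.

Other hardness results for reordering executions let the number of threads grow. Examples are the work of Gibbons and Korach on testing shared memories [6], that of Mathur, Pavlogiannis and Viswanathan on race prediction [11], and that of Govind, Krishna, Sil and Srivathsan on sequential consistency with bounded preemptions [7]. In those problems a single run is a certificate. Here a certificate is a sequence of runs, which Theorem 4.1 shows may be exponentially long.

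Our reductions belong to combinatorial reconfiguration, where PSPACE-hardness often comes from the constraint logic of Hearn and Demaine [9] or from Wrochna's theorem [15]. Wrochna also uses one two-valued test for each forbidden pair [15, Proposition 6], which is the idea behind (F2). Exponential reconfiguration distances are known for shortest paths [10], and Lemma 2.5(b) is a doubling construction of the same kind. Letting a letter hold two values during a change, as in Section 5, appears for example in Ohsaka's alphabet squaring [13]. Our contribution is to realize such systems inside one reads-from class with three threads, under moves that the reduction cannot choose.

Viewing a schedule of two processes as a monotone path in the plane goes back to Akers [1] and to Hardgrave and Nemhauser [8]. Shop scheduling has a related threshold, with two jobs tractable and three NP-hard [14]. Likewise, rerouting shortest paths is PSPACE-complete in general [2] and polynomial in planar graphs [3]. These results concern other objectives or single-vertex moves, whereas a slice may replace an arbitrarily long part of a schedule.

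## 8 Conclusion and Future Work

Closing a constant-space predictor under composition can make prediction PSPACE-complete, even where prediction modulo full reads-from equivalence is polynomial. For slices this happens at every fixed $k$, with three threads and a fixed alphabet. For causal concurrency modulo $\rightsquigarrow_k^*$, three is the least number of threads at which it happens, unless $\mathrm P=\mathrm{PSPACE}$.

Theorem 6.1 does not settle recognition for two threads, or causal concurrency for two threads with inverse moves. We have also made no attempt to minimize the number of locations or the constant $k_0$. It would be interesting to know whether Theorem 5.1 holds with $k_0=1$.

## A Proofs from Section 2

*Proof of Lemma 2.5.* Take any path system and two solutions $\mathbf s,\mathbf t$. Add a new letter $\top$, which stands for $t_i$ at position $i$. Allow a pair $(b,b')$ at positions $i,i+1$ if the letters it stands for are in $E_i$, and $b'=\top$ implies $b=\top$. Then $\top^n$ is the only solution ending in $\top$.

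From $\mathbf t$ we reach $\top^n$ by replacing letters from left to right. Conversely, substituting $t_i$ for $\top$ turns any sequence from $\mathbf s$ to $\top^n$ into one from $\mathbf s$ to $\mathbf t$ that is no longer. With Theorem 2.4, this proves (a).

For (b), use words $p_1q_1\cdots p_mq_m$ over $\{0,\dots,5\}$, with constraints

$$q_i\in\{p_i,p_i+1\},\qquad q_i\in\{1,5\}\Rightarrow p_{i+1}=0,\qquad q_i=3\Rightarrow p_{i+1}=5.$$

Let $\mathbf s=0\cdots0$ and $\mathbf t=55\,0\cdots0$.

All solutions are connected, by induction on $m$. To see this, move $(p_1,q_1)$ along the sequence $(0,0),(0,1),(1,1),\dots,(5,5)$ until it reaches $(0,0)$. The only obstacle arises when $q_1$ changes from an even to an odd value. While $q_1$ is even, the remaining letters form an independent smaller system. By induction, we can first give $p_2$ the required value, 0 or 5. At the end, induction also lets us bring the remaining letters to 0.

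When $p_i$ travels between 0 and 5, the letter $q_i$ changes by at most one per step. It therefore takes the values $1,3,5$, in this order or its reverse. This forces $p_{i+1}$ to travel from 0 to 5 and back. On the way from $\mathbf s$ to $\mathbf t$, the letter $p_m$ thus changes at least $2^{m-1}$ times. Adding $\top$ as above proves (b).

Take $D$ to be the union of the two domains, including $\top$. ∎

## B Proofs from Section 3

*Proof of Lemma 3.4.* Suppose $v^i_g$ changes. Let $\mathrm{Next}$ be $\mathrm{Post}^i_g$ if $g$ ends a zone of rail $i$, and $\mathrm{Pre}^i_{g+1}$ otherwise. The two canonical runs agree outside the *window* that extends from $\mathrm{Pre}^i_g$ through $\mathrm{Next}$.

**Clearing the window.** We first arrange that the other worker's only events in the window are those of its chosen port at $g$.

For $i=1$ this already holds. Indeed, if the window extends beyond $\mathrm{Post}^1_g$, then $g<G$. In that case $B^2_g$ and $A^2_{g+1}$ are empty, because rail 2 is one constant zone.

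For $i=2$, the window is

$$\mathrm{Pre}^2_g\;\mathrm{Pre}^1_g\;\mathrm{Meet}_g\;\mathrm{post}^1_g\;B^1_g\;\mathrm{Next}.$$

Rail 1 is constant on its zones. So $A^1_g$ is empty unless $g$ begins a zone, in which case it is a prefix of $\mathrm{Pre}^1_g$. In both runs, exchange $A^1_g$ with $\mathrm{Pre}^2_g$, and exchange $B^1_g$ with $\mathrm{Next}$.

In each exchange, the two factors share no thread. Their only common locations are the $u_q$, which they access inside complete ports. The exchanges thus preserve legality, and are $1$-slices in both directions. We now regard $A^1_g$ and $B^1_g$ as outside the window.

Call the resulting runs $\sigma$ and $\rho$. It suffices to prove $\sigma\rightsquigarrow_k^*\rho$.

**Conflicts that keep their order.** Let $P$ and $P'$ be the old and new chosen ports of $T_i$. In each run, the events of $T_i$ in the window form three parts: a contiguous *early block* in $\mathrm{Pre}^i_g$, the chosen port, and a contiguous *late block* in $\mathrm{Next}$. The other two threads are interleaved identically in both runs. So we need only consider conflicts inside the window that involve $T_i$. We use the following observation.

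$(*)$ *If an event of $T_i$ precedes $\mathrm{meet}_g$ in both runs, or follows it in both, then all its conflicts have the same order in both.*

This is immediate for conflicts with $\mathrm{meet}_g$, and legality fixes the order on signals. Neither $P$ nor $P'$ conflicts with the other worker's chosen port, by (C1). Every other port of $T_i$ lies entirely before or entirely after $\mathrm{Meet}_g$.

It remains to consider separators. An early separator precedes $\mathrm{pre}^i_g$ if $g$ begins a zone, and otherwise lies in the gap on its own location. A late separator follows $\mathrm{post}^i_g$ if $g$ ends a zone, and otherwise lies in its own gap of $\mathrm{pre}^i_{g+1}$. The order of a separator's conflicts thus depends only on whether it is early or late. This proves $(*)$.

Write $o_0,\dots,o_k$ for the pieces of $P'$.

**Case 1: $P$ precedes $P'$ in program order.** In $\sigma$, all of $P'$ follows $\mathrm{Meet}_g$. Obtain $\rho'$ from $\rho$ by moving $o_0$ left to the end of the early block. It passes only events of the clock's $\mathrm{pre}$ blocks and of the other worker's chosen port. It conflicts with none of these, so $\rho'\equiv_{\mathcal M}\rho$.

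Cut $\rho'$ immediately after each of $o_0,\dots,o_{k-1}$. We check the hypothesis of Lemma 2.3.

- Within the window, the first factor consists of a prefix of $\mathrm{pre}^i_g$, the early block, and $o_0$. The prefix is empty unless the early block lies in some $\mathrm{gap}(c^i_t)$. In that case, the only conflict is between the read of this gap and the separator $\mathtt w(c^i_t)$. In $\sigma$, the separator lies in the same gap or after $\mathrm{Meet}_g$. So the read comes first in both runs.
- Each middle factor consists of events of other threads, none later than $\mathrm{Meet}_g$, followed by one piece $o_j$. In $\sigma$, that piece also follows these events.
- In the last factor, the events of $T_i$ in the window are $o_k$ and the late block. They follow $\mathrm{meet}_g$ in both runs, so $(*)$ applies.

**Case 2: $P'$ precedes $P$ in program order.** In $\sigma$, all of $P'$ precedes $\mathrm{Meet}_g$. Obtain $\rho'$ from $\rho$ by moving $o_k$ right to the start of the late block. It passes only events of the other worker's chosen port and of the clock's $\mathrm{post}$ and $\mathrm{pre}$ blocks. Again $\rho'\equiv_{\mathcal M}\rho$.

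Cut $\rho'$ immediately before each of $o_1,\dots,o_k$.

- In the first factor, the events of $T_i$ in the window are the early block and $o_0$. They precede $\mathrm{meet}_g$ in both runs, so $(*)$ applies.
- Each middle factor consists of one piece $o_j$, followed by events of other threads, none earlier than $\mathrm{Meet}_g$. In $\sigma$, that piece also precedes these events.
- Within the window, the last factor consists of $o_k$, the late block, and possibly a suffix of $\mathrm{pre}^i_{g+1}$. The only possible conflict is between a separator and the write that ends its gap. In $\sigma$, the separator lies in the same gap or before $\mathrm{Meet}_g$. So it comes first in both runs.

In both cases Lemma 2.3 gives $\sigma\rightsquigarrow_k^*\rho'$. Since $\rho'\equiv_{\mathcal M}\rho$, we conclude that $\sigma\rightsquigarrow_k^*\rho$. ∎
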